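# The Collusion Threshold of Orthonormal Sketches Keyed by a Finite Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how much collusion an orthonormal sketch can withstand when its secret rotation is drawn from a finite subgroup of $O_N(\mathbb R)$. Such keys are known to be perfectly secret if the basis of the data lies in the group. We allow arbitrary bases with $d$ columns and $N=2^n$ rows, and let a coalition observe $r$ encoded rows at a fixed signal-to-noise ratio. For $d=N^{o(1)}$, the best finite group has a sharp threshold at
$$r^\star=\frac{\max\{n^2/d,\;2n\}}{\log_2(1+\mathrm{SNR})}.$$
Above it, every finite group admits two bases which the coalition distinguishes with probability tending to one. Below it, we construct one public group which hides all bases from all coalitions. A wreath product of Clifford groups attains the threshold for $d<n/2$, and the signed permutations attain it for $d\geqslant n/2$. The converse uses the classification of finite simple groups.

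## I. Introduction and Preliminaries

We study how much secrecy a finite group of rotations can give to a regression problem. In the scheme of Charalambides, Mahdavifar, Pilanci and Hero [1], [2], a server multiplies the data $A\in\mathbb R^{N\times d}$ by a secret orthonormal matrix $\Pi$, and hands blocks of rows to the workers. Their information-theoretic guarantee [1, Theorem 9] draws $\Pi$ from a finite subgroup of $O_N(\mathbb R)$. It is proved like the security of the one-time pad, under the assumption that the group contains every possible basis of the data.

A server does not choose its data, so we ask what remains without this assumption. *If the finite group is chosen as well as possible, how many rows can colluding workers pool before they learn something about an arbitrary basis?*

The answer is logarithmic in $N$. Once $d\geqslant\frac12\log_2N$, secrecy is possible while the coalition holds fewer than about $\log_2N$ bits per column, and impossible afterwards. With fewer columns, the limit is about $\frac12\log_2^2N$ bits in total. In particular, a single worker with a block of $\omega(\log^2N)$ rows defeats every finite group. The cause is closure under multiplication, since a finite key set which is not a group can protect all $N$ rows.

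Several lines of work are related to ours. The privacy of noisy random projections is studied in [3], [4], for continuous ensembles. Finite groups are known to differ from the full rotation group in their low moments [5]. Green [6] and Sah, Sawhney and Zhao [7] showed that their orbits lie close to proper subspaces. These results do not decide whether a few noisy coordinates reveal the difference. To our knowledge, the threshold has not been considered before.

Our converse needs a large subgroup with $d$ common eigenvectors. Collins' sharp form of Jordan's theorem [8] gives index $(N+1)!$, whereas we need a quasi-polynomial index with the correct leading exponent. The case $d=1$ goes back to Singer's work on differential equations [9], [10], and we claim no novelty for it. The threshold depends on the behavior in $d$. As in [6], [8], we reduce to primitive groups.

Our construction uses soft covering [11], [12], and Runge's description of the Clifford invariants as proved in [13]; see [14] for related moment computations. The net argument is in the spirit of [15], and our splitting of the noise was suggested by the Zamir–Feder inequality [16].

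In Section II we define the model and state the threshold. Section III treats the converse and Section IV the construction. We conclude in Section V. All proofs are in the appendices.

## II. Coded Regression with a Group Key

### A. The View of a Coalition

Logarithms are in base 2, and $n=\log N$. Let $\mathrm{St}(N,d)$ be the set of real $N\times d$ matrices with orthonormal columns. We write $X_{(R)}$ for the rows of $X$ indexed by $R$, and $\mathrm{TV}$ for total variation distance. By $\gamma$ we denote the law of a matrix with i.i.d. $\mathcal N(0,1+\sigma^2)$ entries, whose size is clear from the context.

An orthonormal key preserves $A^TA$. As in [1], the object to be hidden is therefore the basis $U\in\mathrm{St}(N,d)$ of the data. With exact arithmetic and finitely many keys, each $U$ has finitely many encodings, so secrecy for all $U$ requires limited precision. We model this by Gaussian noise.

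**Definition 1.** The *view* of a coalition holding the rows $R$ is
$$Y_R(U)=\sqrt N\,(\Pi U)_{(R)}+\sigma Z,$$
where $Z$ has i.i.d. standard Gaussian entries and is independent of $\Pi$. The *leakage* of the key to $r$ rows is
$$\Delta(\Pi;r,d)=\max_{|R|\leqslant r}\ \sup_{U,U'\in \mathrm{St}(N,d)}\mathrm{TV}\big(Y_R(U),Y_R(U')\big).$$

The entries of $\sqrt N\Pi U$ have mean square one, so $\mathrm{SNR}=\sigma^{-2}$. Perfect secrecy means $\Delta=0$, and a Haar-distributed key achieves it. Finitely many keys suffice to come arbitrarily close.

**Proposition 2.** *For every $\delta>0$, there is a finitely supported key with $\Delta(\Pi;N,d)\leqslant\delta$.*

### B. The Threshold

Define
$$C=\tfrac12\log(1+\sigma^{-2}),\qquad \Lambda=\max\{n^2/2,\ dn\},\qquad r^\star=\frac{\Lambda}{dC}.$$

**Theorem 3.** *Fix $\sigma>0$ and $\epsilon\in(0,1)$, and let $N=2^n\to\infty$.*

*(a) Let $1\leqslant d\leqslant N$. Every finite group $G\leqslant O_N(\mathbb R)$ has a basis $U_0\in\mathrm{St}(N,d)$ with the following property. For every distribution of $\Pi$ on $G$, every $R$ with $|R|\geqslant(1+\epsilon)r^\star$, and $U_1$ uniform in $\mathrm{St}(N,d)$,*
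$$\mathbb E_{U_1}\,\mathrm{TV}\big(Y_R(U_0),Y_R(U_1)\big)\geqslant1-o(1).$$
*The error term depends only on $N,\epsilon,\sigma$. In particular, the leakage tends to one.*

*(b) Let $d=N^{o(1)}$. There is a finite group $G\leqslant O_N(\mathbb R)$ such that, for $\Pi$ uniform in $G$,*
$$\Delta\big(\Pi;(1-\epsilon)r^\star,d\big)=o(1).$$

Part (a) is consistent with [1, Theorem 9], whose messages all lie in one orbit. It says nothing about the garbled Hadamard transforms of [1]. That set is described there as a group, but it does not contain the identity.

## III. Insecurity Above the Threshold

A finite group can have more than $N!$ elements modulo scalars, so counting keys does not give Theorem 3(a). Instead, we find data on which almost all of the key is wasted.

**Theorem 4.** *There is an absolute constant $c$ such that, for all integers $1\leqslant d\leqslant N$, every finite group $G$ of unitary $N\times N$ matrices has a subgroup $H$ with $d$ orthonormal common eigenvectors and*
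$$\log[G:H]\leqslant\max\{n^2/2,\ dn\}+c\,(n+d)\log(2d).$$

The term $n^2/2$ is the cost of fixing a coordinate axis in a Clifford group. The term $dn$ is the cost of fixing $d$ axes in a permutation group. The two costs combine through a maximum rather than a sum, which is what makes the converse tight when $d$ is comparable to $n$.

We form $U_0$ from the real and imaginary parts of these eigenvectors. Its noiseless view then lies in a union of $[G:H]$ subspaces of dimension $2d$. Once $rdC$ exceeds $\log[G:H]$ by a constant factor, a typical view is far from all of them.

## IV. Secure Groups Below the Threshold

### A. The Construction

The real Clifford group $\mathcal C_m$ is the normalizer in $O_{2^m}(\mathbb R)$ of the extraspecial group $2_+^{1+2m}$. It is finite and absolutely irreducible, and it contains $-I$ [13].

For $\mathcal K\leqslant O_w(\mathbb R)$, the wreath product $\mathcal K\wr S_M$ acts on $M$ segments of $w$ coordinates each. An element applies some $h_j\in\mathcal K$ to segment $j$, and moves it to position $\pi(j)$. These segments are unrelated to the workers' blocks.

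> **Algorithm 1: Group-Keyed Encoding**
>
> **Input:** $A\in\mathbb R^{N\times d}$, with $N=2^n$.
>
> 1. If $d\geqslant n/2$, set $w=1$ and $\mathcal K=\{\pm1\}$.
> 2. Otherwise, set $m=n-\lceil\sqrt n\rceil$, $w=2^m$ and $\mathcal K=\mathcal C_m$.
> 3. Set $M=N/w$. Draw a Haar matrix $Q\in O_N(\mathbb R)$ once, and publish $G=Q(\mathcal K\wr S_M)Q^T$.
> 4. Draw the secret key $\Pi$ uniformly from $G$.
>
> **Output:** $\Pi A$.

The main difficulty is that the data may depend on the public matrix $Q$. With a single Clifford group, Gaussian concentration is too weak for a union bound over all bases. The wreath product resolves this. One segment of the data has at most $wd$ parameters, while the key moves it through all $wM$ coordinates. The segments remain long enough that $m^2/2\sim n^2/2$.

### B. Hiding One Segment

We first show that a random Clifford element almost never leaves a vector correlated with a prescribed direction.

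**Lemma 5.** *Let $h$ be uniform in $\mathcal C_m$, $w=2^m$ and $1\leqslant s\leqslant m-1$. All unit vectors $x,y\in\mathbb R^w$ satisfy*
$$\mathbb E\langle x,hy\rangle^{2s}\leqslant9\cdot2^{s(s-1)/2}\,w^{-s}.$$

A Gaussian projection of an orbit is therefore a codebook in which most pairs are weakly correlated. This suffices for soft covering.

**Lemma 6.** *Let $(X_\omega)_{\omega\in\Omega}$ be a finite jointly Gaussian family, with each $X_\omega\sim\mathcal N(0,I_D)$. Suppose that $\|\mathbb E X_\omega X_{\omega'}^T\|_2\leqslant t$ for all but a fraction $\beta$ of the ordered pairs, where $Dt\leqslant1/2$. For each $\delta>0$ there is $c=c(\delta,\sigma)>0$ such that*
$$\mathbb E\,\mathrm{TV}\Big(\frac1{|\Omega|}\sum_\omega\mathcal N(X_\omega,\sigma^2I),\gamma\Big)=O\Big(e^{-cD}+\sqrt{Dt}+\sqrt{\beta\,2^{D(C+\delta)}}\Big).$$

For the rest of this section, let $d=N^{o(1)}$, $r=\lfloor(1-\epsilon)r^\star\rfloor$ and $k=\min\{d,w\}$. For $V\in\mathbb R^{N\times r}$ with segments $V_1,\dots,V_M$, and $B\in\mathrm{St}(w,k)$, define
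$$F_B(V)=\mathrm{TV}\big(V_i^ThB+\sigma Z,\ \gamma\big),$$
where $i\in\{1,\dots,M\}$ and $h\in\mathcal K$ are uniform and independent.

**Proposition 7.** *There is $\kappa=\kappa(\epsilon,\sigma)\in(0,1/5]$ such that the following holds with probability $1-o(1)$ over $Q$. For every $R$ of size $r$, the matrix $V=\sqrt N\,Q_{(R)}^T$ has entries bounded by $2\sqrt n$ in absolute value, and $\sup_BF_B(V)\leqslant M^{-\kappa}$.*

### C. Hiding Every Basis

An arbitrary basis has few segments of appreciable norm. Proposition 7 handles these, and a central limit theorem handles the others.

**Proposition 8.** *If $Q$ satisfies the conclusion of Proposition 7, then*
$$\mathrm{TV}\big(Y_R(U),\gamma\big)\leqslant M^{-\kappa/4+o(1)}$$
*uniformly over $U\in\mathrm{St}(N,d)$ and $|R|=r$.*

Discarding rows cannot increase total variation distance. Since $M\to\infty$, Theorem 3(b) follows by the triangle inequality.

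## V. Concluding Remarks

We determined, to first order, how many rows a finite key group can protect for arbitrary data. The group structure gives a one-time pad on each orbit, but it also forces some orbits to be recognizable from $O(\log^2N)$ noisy entries. A scheme which must hide every basis from larger coalitions needs keys that generate an infinite group.

Our results concern worst-case bases and a fixed noise level. The matrix $Q$ is dense, so Algorithm 1 is not a fast transform. When $d$ is a fixed power of $N$, the converse still holds, but we do not determine the exact threshold.

## Appendix A: Proofs of Section II

We use two standard facts throughout. First, for any coupling $(X,X')$ independent of $Z$,
$$\mathrm{TV}(X+\sigma Z,\ X'+\sigma Z)\leqslant\mathbb E\|X-X'\|_F/(2\sigma).\tag{1}$$
Second, let $\Gamma$ be a standard Gaussian $N\times a$ matrix, and let $\hat\Gamma=\sqrt N\,\Gamma(\Gamma^T\Gamma)^{-1/2}$. Then $\hat\Gamma/\sqrt N$ is uniform in $\mathrm{St}(N,a)$. The singular value bounds of [17, Theorem II.13] give
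$$\Pr\big[\|\hat\Gamma-\Gamma\|_F>\sqrt a(\sqrt a+u)\big]\leqslant2e^{-u^2/2}.\tag{2}$$

*Proof [Proposition 2].* Round a Haar matrix to a finite net of $O_N(\mathbb R)$, with error at most $\sigma\delta/\sqrt{Nd}$ in operator norm. By (1), every view is within $\delta/2$ of the view under the Haar key, whose law does not depend on $U$. ∎

## Appendix B: Proofs of Section III

### A. Common Eigenvectors

Let $\mathbb T$ be the group of unit scalars. Replacing $G$ by $\mathbb TG$ does not change the problem. We therefore work with unitary groups which contain $\mathbb T$ and are finite modulo $\mathbb T$. Such a group is the product of $\mathbb T$ and its finite subgroup of determinant one, so the representation theory of finite groups applies.

For $G$ acting on a space $W$, let $\mu_d(G,W)$ be the least value of $\log[G:H]$ over subgroups $H$ with $d$ linearly independent common eigenvectors. By unitarity, these may be taken orthonormal.

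A finite subgroup of $GL_a(\mathbb C)$ with $a\geqslant71$ has an abelian subgroup of index at most $(a+1)!$ [8]. Together with Jordan's theorem for smaller $a$, this gives an absolute $c_0\geqslant1$ such that $\mu_a(G,W)\leqslant c_0a\log a$ whenever $\dim W=a$. Hence
$$d\leqslant\dim W<2d\quad\Longrightarrow\quad\mu_d(G,W)\leqslant J_d:=4c_0d\log d.\tag{3}$$

**Lemma 9.** *If $P/\mathbb T$ is a $p$-group and $\dim W\geqslant d$, then $\mu_d(P,W)\leqslant\log\dim W+J_d$.*

*Proof.* By (3), it suffices to find a subgroup of index at most $\dim W$ with an invariant subspace of dimension in $[d,2d)$. We use induction on $\dim W$, the case $\dim W=1$ being trivial.

Suppose that $W$ is reducible. If a proper summand has dimension at least $d$, apply induction to it. Otherwise, add summands until their total dimension first reaches $d$.

Suppose that $W$ is irreducible. Nilpotent groups are monomial, so $W$ is induced from a maximal subgroup, which is normal of index $p$. This subgroup preserves $p$ summands of dimension $\dim W/p$. Apply the previous paragraph to these summands. ∎

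*Proof [Theorem 4].* Put
$$\phi_d(x)=\max\{x^2/2,(d-1)x\},\qquad f_d(x)=\phi_d(x)+c_1x\log(2d)+J_d.$$
We prove $\mu_d:=\mu_d(G,\mathbb C^N)\leqslant f_d(n)$ for all $d\leqslant N$, by induction on $N$. Fix a large absolute $N_0$, and then a large $c_1\geqslant c_0N_0$. The case $N\leqslant N_0$ follows from $\mu_d\leqslant c_0Nn$. Implied constants below do not depend on $c_1$.

**Step 1: reducible groups.** If an irreducible summand has dimension at least $d$, apply induction to it. Otherwise, some sum of summands has dimension in $[d,2d)$, and (3) applies.

**Step 2: imprimitive groups.** Suppose that $G$ permutes the summands of a decomposition into $\ell\geqslant2$ subspaces of dimension $N/\ell$. If $N/\ell\geqslant d$, stabilizing one of them gives
$$\mu_d\leqslant\log\ell+f_d(n-\log\ell)\leqslant f_d(n).$$
Otherwise, at most $d$ of them have total dimension in $[d,2d)$. Stabilizing each of these gives $\mu_d\leqslant dn+J_d\leqslant f_d(n)$.

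**Step 3: tensor products.** Suppose that a subgroup of index at most $n$ acts by product operators on $\mathbb C^N=W_1\otimes W_2$. Write $a=\log\dim W_1$ and $b=\log\dim W_2$, with $a\geqslant b\geqslant1$.

If $\dim W_1<d$, Jordan's theorem on both factors gives $\mu_d\leqslant\log n+J_d\leqslant f_d(n)$. Otherwise, tensor $d$ eigenvectors in $W_1$ with one eigenvector in $W_2$. By induction,
$$\mu_d\leqslant\log n+f_d(a)+f_1(b).$$
The ratio $\phi_d(x)/x$ is nondecreasing, so $\phi_d(a)\leqslant\frac an\phi_d(n)\leqslant\phi_d(n)-bn/2$. As $f_1(b)=b^2/2+c_1b$, we get
$$\mu_d\leqslant f_d(n)+\log n-ab/2\leqslant f_d(n),$$
because $ab\geqslant n-1\geqslant2\log n$.

**Step 4: the remaining groups.** Assume that Steps 1–3 do not apply, and let $L/\mathbb T$ be a minimal normal subgroup of $G/\mathbb T$. The isotypic components of $L$ are permuted by $G$, so there is only one. Thus $L$ spans $\mathrm{End}(W_1)\otimes I$ for a decomposition $W_1\otimes W_2$ with $\dim W_1>1$. Since $G$ normalizes this algebra, it acts by product operators. Hence $\dim W_2=1$, and $L$ is irreducible.

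Suppose that $L/\mathbb T$ is an elementary abelian $p$-group. By Schur's lemma, the commutator is a nondegenerate alternating form on it. So $|L/\mathbb T|=p^{2s}$ and $N=p^s$ for some $s$. The number of Lagrangian subspaces is
$$\prod_{i=1}^s(p^i+1)\leqslant2^{n^2/2+O(n)}.$$
Pass to the stabilizer of one of them. Its preimage in $L$ is abelian and has $N$ eigenlines. The corresponding characters form an affine space of dimension $s$ over $\mathbb F_p$, on which the stabilizer acts affinely. Fixing $\lceil\log_pd\rceil+1$ affinely independent points fixes at least $d$ eigenlines, and each point costs a factor of at most $N$ in the index. Therefore $\mu_d\leqslant n^2/2+O(n\log2d)\leqslant f_d(n)$.

Otherwise, $L/\mathbb T=S^t$ with $S$ nonabelian simple. The preimages of distinct factors commute, because commutation with a fixed element defines a homomorphism $S\to\mathbb T$. So $\mathbb C^N$ is a tensor product of $t$ spaces of dimension at least two, and $t\leqslant n$. If $t\geqslant2$, the normalizer of the first factor has index $t$ and falls under Step 3.

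Hence $t=1$. The same commutator argument and Schur's lemma show that $G/\mathbb T\leqslant\mathrm{Aut}(S)$. Since $|S|\geqslant N^2$, our choice of $N_0$ excludes any fixed finite list of groups. By the classification, $S$ is alternating or of Lie type.

**Step 5: $S=A_\nu$, with $\nu$ large.** If $\nu\log\nu\leqslant n^2/2$ or $d\geqslant\nu/2$, take $H=\mathbb T$. So assume that
$$n<\sqrt{2\nu\log\nu},\qquad d<\nu/2.\tag{4}$$
Faithful representations of the double cover of $A_\nu$ have degree at least $2^{\lfloor(\nu-2)/2\rfloor}$ [18], which (4) excludes. Thus $\mathbb C^N$ is a constituent of a Specht module $S^\lambda$, and $N\geqslant\frac12\dim S^\lambda$. We may assume that the first row of $\lambda$ is at least as long as its first column. Put $s=\nu-\lambda_1\geqslant1$.

If $\lambda_1<\nu^{3/4}$, the hook formula gives $\dim S^\lambda\geqslant\nu!/(2\nu^{3/4})^\nu\geqslant2^\nu$, contrary to (4). So $\lambda_1\geqslant\nu^{3/4}$.

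Consider a subdiagram consisting of the first row and $s_0=\min\{s,\lfloor\sqrt\nu\rfloor\}$ further boxes. Start its first row with $1,\dots,s_0$. Any $s_0$ of the remaining entries can then fill the lower boxes of a standard tableau. Hence
$$\dim S^\lambda\geqslant\binom{\lambda_1}{s_0}\geqslant\nu^{s_0/4}.$$
By (4), this forces $s=s_0<\sqrt\nu$, and so $s\log\nu\leqslant4(n+1)$. In particular, $\lambda$ is not self-conjugate, and $\mathbb C^N=S^\lambda$.

Let $j=s+d-1$, so that $\nu-j\geqslant s$. By the branching rule, the dimension of the fixed space of $S_{\nu-j}$ is the number of standard tableaux of skew shape $\lambda/(\nu-j)$. The $d-1$ boxes in its first row share no column with its other $s$ boxes. This dimension is therefore at least $\binom js\geqslant d$.

The subgroup $\mathbb TA_{\nu-j}$ has index at most $2\nu^j$. Using $\nu\leqslant N+1$ and $d\leqslant N$, we obtain $\mu_d\leqslant(d-1)n+O(n)\leqslant f_d(n)$.

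**Step 6: $S$ of Lie type.** Let $S$ have untwisted rank $\ell$ over $\mathbb F_q$, in characteristic $p$. If $\ell\leqslant8$, the degree bounds of [19] give $|\mathrm{Aut}(S)|\leqslant N^{O(1)}$, and we take $H=\mathbb T$.

For $\ell\geqslant9$, the group is classical. Write $|S|_{p'}$ for the index of a Sylow $p$-subgroup. The order formulas and [19] give the following bounds.

| $S$ | upper bound on $\lvert S\rvert_{p'}$ | lower bound on $N$ |
|---|---|---|
| linear or unitary | $2q^{\ell(\ell+3)/2}$ | $q^\ell/4$ |
| symplectic, $q$ odd | $q^{\ell^2+\ell}$ | $q^\ell/4$ |
| all others | $q^{\ell^2+\ell}$ | $q^{2\ell-3}/4$ |

In all cases $|\mathrm{Out}(S)|\leqslant N^{O(1)}$. Applying Lemma 9 to the preimage of a Sylow $p$-subgroup gives
$$\mu_d\leqslant\log|S|_{p'}+O(n)+J_d.$$

Put $u=\ell\log q$. Then $u\leqslant n+2$ in the first two rows, and $u\leqslant\frac35(n+2)$ in the third. Up to $O(n)$, the quantity $\log|S|_{p'}$ is at most $u^2/(2\log q)$ in the first row, and at most $u^2/\log q$ in the others. It is therefore at most $n^2/2+O(n)$, except possibly for $S=PSp_{2\ell}(3)$. For that group the same bound holds if $n\geqslant2\ell$, since then $\ell^2\log3\leqslant n^2/2$.

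It remains to treat $PSp_{2\ell}(3)$ with $N<4^\ell$. Its universal cover is $Sp_{2\ell}(3)$. By [20], every nontrivial irreducible representation of this cover of degree below $(3^\ell-1)(3^\ell-3)/8$ is a Weil representation. So $\mathbb C^N$ is the space of even, or of odd, functions on $\mathbb F_3^\ell$.

The Siegel parabolic subgroup has index $\prod_{i\leqslant\ell}(3^i+1)\leqslant2^{n^2/2+O(n)}$. It permutes the lines spanned by $\delta_x\pm\delta_{-x}$ through a linear action on $x$. Fixing $\min\{\ell,\lceil\log_3(2d+1)\rceil\}$ independent vectors $x$ fixes at least $d$ of these lines. Each vector costs a factor of at most $3^\ell\leqslant4N$. Hence $\mu_d\leqslant n^2/2+O(n\log2d)\leqslant f_d(n)$, which completes the induction. ∎

### B. The Distinguisher

*Proof [Theorem 3(a)].* The value of $r^\star$ is the same for all $d\geqslant n/2$, and the coalition may discard rows and columns. We may therefore assume that $d\leqslant\lceil n/2\rceil$ and $|R|=r=\lceil(1+\epsilon)r^\star\rceil$. Then $r\to\infty$, $r=O(n^2)$, and $D:=rd$ satisfies $DC\geqslant(1+\epsilon)\Lambda$.

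Theorem 4 gives a subgroup $H$ of index $T\leqslant2^{(1+o(1))\Lambda}$, with eigenvectors $z_1,\dots,z_d$ and characters $\chi_1,\dots,\chi_d$. The real and imaginary parts of the $z_i$ span a real space of dimension at least $d$. Choose the columns of $U_0$ in this space.

Each column has the form $\mathrm{Re}\sum_ia_iz_i$, and $h\in H$ maps it to $\mathrm{Re}\sum_ia_i\chi_i(h)z_i$. Thus $hU_0$ is a real-linear function of $(\chi_i(h))_i\in\mathbb C^d$. Considering each coset $gH$, we see that $(\Pi U_0)_{(R)}$ always lies in one of $T$ fixed subspaces $E_1,\dots,E_T\subset\mathbb R^D$. We enlarge these to have dimension exactly $2d$.

For a small fixed $\delta>0$, put $\theta=\frac{1+\delta}{1-\delta}\cdot\frac{\sigma^2}{1+\sigma^2}<1$. The test accepts $Y$ if
$$\|Y\|_F^2\leqslant(1-\delta)(1+\sigma^2)D\qquad\text{or}\qquad\min_i\mathrm{dist}(Y,E_i)^2\leqslant\theta\|Y\|_F^2 .$$
It accepts $Y_R(U_0)$ whenever $\|Z\|_F^2\leqslant(1+\delta)D$, which has probability $1-o(1)$.

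Now let $Y\sim\gamma$. The first condition has probability $o(1)$. The ratio $\mathrm{dist}(Y,E_i)^2/\|Y\|_F^2$ has law $\mathrm{Beta}(a,d)$ with $a=D/2-d$. It is at most $\theta$ with probability at most
$$\frac{\theta^a}{a\,\mathrm B(a,d)}=\theta^a\prod_{j=1}^{d-1}\frac{a+j}{j}\leqslant\theta^a(2r)^d.$$
The second condition thus has probability at most
$$2^{(1+o(1))\Lambda-(1-o(1))\frac D2\log(1/\theta)}.$$
As $\delta\to0$ we have $\frac12\log(1/\theta)\to C$, so this is $o(1)$ for small enough $\delta$.

Finally, $\Pi U_1$ is uniform in $\mathrm{St}(N,d)$, whatever the law of $\Pi$. By (2) and the exchangeability of rows, $\mathbb E\|(\hat\Gamma-\Gamma)_{(R)}\|_F^2=O(rd^2/N)=o(1)$. By (1), the law of $Y_R(U_1)$ averaged over $U_1$ is within $o(1)$ of $\gamma$. The test accepts it with probability $o(1)$, which proves the claim. ∎

## Appendix C: Proofs of Section IV

*Proof [Lemma 5].* The operator $P=\mathbb E\,h^{\otimes2s}$ is an orthogonal projection, and
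$$\mathbb E\langle x,hy\rangle^{2s}=\langle Px^{\otimes2s},Py^{\otimes2s}\rangle.$$
It therefore suffices to bound $\|Px^{\otimes2s}\|^2$ for every unit $x$.

Index the coordinates of $\mathbb R^w$ by $\mathbb F_2^m$. For a binary self-dual code $\mathcal L$ of length $2s$, define the unit vector
$$\psi_{\mathcal L}=w^{-s/2}\sum e_{z_1}\otimes\cdots\otimes e_{z_{2s}},$$
where the sum is over the $m\times2s$ matrices $(z_1,\dots,z_{2s})$ whose rows lie in $\mathcal L$.

By [13, Theorems 3.5 and 4.9], these vectors are invariant, and their symmetrizations span the invariant symmetric tensors. Coordinate permutations preserve the family of self-dual codes, so those symmetrizations lie in the span of the $\psi_{\mathcal L}$. Hence $Px^{\otimes2s}$ is the orthogonal projection of $x^{\otimes2s}$ onto this span.

Self-dual codes correspond to Lagrangians in the symplectic space $\mathbf 1^\perp/\langle\mathbf 1\rangle$, of dimension $2s-2$. The number of codes $\mathcal L'$ meeting a given $\mathcal L$ in codimension $j$ is $\binom{s-1}{j}_2\,2^{j(j+1)/2}$, and each has $\langle\psi_{\mathcal L},\psi_{\mathcal L'}\rangle=w^{-j}$. The Gaussian binomial theorem states that
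$$\sum_j\binom{s-1}{j}_2\,2^{j(j+1)/2}\,t^j=\prod_{i=1}^{s-1}(1+2^it).$$
Taking $t=1$, there are at most $e\cdot2^{s(s-1)/2}$ codes. Taking $t=1/w$, the row sums of the Gram matrix are at most $e^{1/2}$. Its least eigenvalue is thus at least $2-e^{1/2}>1/3$, and
$$\|Px^{\otimes2s}\|^2\leqslant3\sum_{\mathcal L}\langle\psi_{\mathcal L},x^{\otimes2s}\rangle^2.$$

After a coordinate permutation, $\mathcal L$ has a generator matrix $[I\mid O]$ with $OO^T=I$ over $\mathbb F_2$. In the sum defining $\psi_{\mathcal L}$, the last $s$ columns are then a bijective function of the first $s$. Cauchy–Schwarz gives $|\langle\psi_{\mathcal L},x^{\otimes2s}\rangle|\leqslant w^{-s/2}$. The claim follows, as $3e<9$. ∎

*Proof [Lemma 6].* Let $\rho(x,\cdot)$ be the density of $\mathcal N(x,\sigma^2I)$ with respect to $\gamma$. Put $T=2^{D(C+\delta)}$ and $\rho'=\rho\,\mathbf 1\{\rho\leqslant T\}$. Below, $y\sim\gamma$ is independent of everything else.

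For $X\sim\mathcal N(0,I_D)$, we have
$$\ln\rho(X,X+\sigma Z)=DC\ln2+\frac{\|X+\sigma Z\|^2}{2(1+\sigma^2)}-\frac{\|Z\|^2}{2}.$$
By chi-square tail bounds, for some $c=c(\delta,\sigma)>0$,
$$p:=\mathbb E(\rho-\rho')(X,y)=\Pr[\rho(X,X+\sigma Z)>T]\leqslant2e^{-2cD}.$$

Let $g(y)=|\Omega|^{-1}\sum_\omega\rho'(X_\omega,y)$, and let $\bar g(y)$ be its mean over the codebook. Then $\bar g\leqslant1$ and $\mathbb E\bar g=1-p$. Twice the expected total variation distance is therefore at most
$$2p+\mathbb E|g-\bar g|\leqslant2p+\sqrt{\mathbb Eg^2-(1-p)^2}.\tag{5}$$

Expand $\mathbb Eg^2$ as an average over pairs. Each exceptional pair contributes at most $T$. For any other pair, the joint covariance lies between $(1-t)I$ and $(1+t)I$. Its joint density is thus at most $\big(\frac{1+t}{1-t}\big)^D$ times that of $\mathcal N(0,(1+t)I_{2D})$. Under the latter law, a Gaussian integral gives
$$\mathbb E\,\rho(X,y)\rho(X',y)=\Big(1-\frac{t^2}{(1+\sigma^2)^2}\Big)^{-D/2}.$$
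Hence $\mathbb Eg^2\leqslant\beta T+1+O(Dt)$. Substituting this in (5) completes the proof. ∎

In both cases of Algorithm 1, the quantities $n,d,r$ are $M^{o(1)}$. Also, a uniform $h\in\mathcal K$ satisfies
$$\mathbb Eh=0,\qquad\mathbb E\,h_{ab}h_{a'b'}=\frac{\delta_{aa'}\delta_{bb'}}w,\qquad\mathbb E\langle x,hy\rangle^4\leqslant\frac{18\|x\|^4\|y\|^4}{w^2}.\tag{6}$$
These are immediate for $w=1$. For $\mathcal C_m$, they follow from $-I\in\mathcal C_m$, Schur orthogonality, and Lemma 5.

*Proof [Proposition 7].* By the spherical cap bound, an entry of $\sqrt NQ$ exceeds $2\sqrt n$ in absolute value with probability at most $2e^{-2n}$. There are $4^n$ entries, so the first claim holds with probability $1-o(1)$.

**A fixed $B$.** Put $\Lambda_0=n$ if $w=1$, and $\Lambda_0=n^2/2$ otherwise. Then $r^\star=\Lambda_0/(kC)$ and $\Lambda_0\geqslant\log M$.

Let $\Gamma$ be a standard Gaussian $N\times r$ matrix. We apply Lemma 6 to $X_{(i,h)}=\Gamma_i^ThB$, with $D=rk$, $t=1/M$ and $\delta=\epsilon C$. The cross-covariance of $X_{(i,h)}$ and $X_{(i',h')}$ is zero if $i\neq i'$, and is $I_r\otimes B^Th^Th'B$ otherwise.

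If $w=1$, we may take $\beta=1/N$. In the Clifford case, an exceptional pair has an entry of $B^Th^Th'B$ larger than $1/(dM)$ in absolute value. Lemma 5 with $s=m-1$ and Markov's inequality give
$$\beta\leqslant9d^2(dM)^{2m}\,2^{-m^2/2}=2^{-n^2/2+O(n^{3/2})}.$$

In both cases $\beta\leqslant2^{-(1-o(1))\Lambda_0}$, while $D(C+\delta)\leqslant(1-\epsilon^2)\Lambda_0$ and $D=\Theta(\Lambda_0)$. Thus $\mathbb EF_B(\Gamma)\leqslant M^{-\kappa_0}$ for large $N$, where $\kappa_0=\kappa_0(\epsilon,\sigma)>0$ does not depend on $B$.

**All $B$ and all $R$.** By (6), any matrices $V,B$ of the relevant sizes satisfy $\mathbb E_{i,h}\|V_i^ThB\|_F^2=\|V\|_F^2\|B\|_F^2/N$. So (1) gives
$$|F_B(V)-F_B(V')|\leqslant\frac{\sqrt k\,\|V-V'\|_F}{2\sigma\sqrt N},\qquad|F_B(V)-F_{B'}(V)|\leqslant\frac{\|V\|_F\|B-B'\|_F}{2\sigma\sqrt N}.\tag{7}$$
By the first inequality and Gaussian concentration,
$$\Pr\big[F_B(\Gamma)>M^{-\kappa_0}+M^{-1/4}\big]\leqslant\exp\big(-2\sigma^2w\sqrt M/k\big).$$

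Take a union bound over a $(1/M)$-net of $\mathrm{St}(w,k)$ in Frobenius norm. Its size is at most $(3kM)^{wk}=\exp(wM^{o(1)})$. Next, replace $\Gamma$ by $\hat\Gamma$, using (2) with $u=N^{1/4}$, and then pass from the net to all $B$. By (7), these two steps change $F$ by at most $M^{-1/4+o(1)}$.

With $\kappa=\min\{\kappa_0/2,1/5\}$, we obtain
$$\Pr\Big[\sup_BF_B(\hat\Gamma)>M^{-\kappa}\Big]\leqslant\exp\big(-M^{1/2-o(1)}\big).$$
Each $\sqrt NQ_{(R)}^T$ has the law of $\hat\Gamma$, and there are at most $N^r=\exp(M^{o(1)})$ sets $R$. A final union bound completes the proof. ∎

*Proof [Proposition 8].* Fix $R$ and $U$. Let $V=\sqrt NQ_{(R)}^T$, and let $U_1,\dots,U_M$ denote the segments of $Q^TU$. Then $\sum_jU_j^TU_j=I_d$, and
$$Y_R(U)=\sum_{j=1}^M\xi_j+\sigma Z,\qquad\xi_j=V_{\pi(j)}^Th_jU_j,$$
where $\pi$ and the $h_j$ are uniform and independent. Put $\eta=M^{-\kappa/2}$ and $\mathcal J=\{j:\|U_j\|_F^2>\eta\}$. Note that $|\mathcal J|\leqslant d/\eta$.

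**Step 1: the light segments are nearly Gaussian.** Condition on $\pi$ and on $(h_j)_{j\in\mathcal J}$. By (6), the remaining $\xi_j$ are independent and centered. Their covariances are $K_{\pi(j)}\otimes U_j^TU_j$, where $K_i=V_i^TV_i/w$.

The entry bound gives $\mathrm{tr}\,K_i\leqslant4nr$. By (6) and Minkowski's inequality,
$$\big(\mathbb E\|\xi_j\|_F^4\big)^{1/2}\leqslant\sqrt{18}\;\mathrm{tr}(K_{\pi(j)})\,\|U_j\|_F^2\leqslant17nr\|U_j\|_F^2.$$

For any measurable $f$ with values in $[0,1]$, the function $x\mapsto\mathbb Ef(x+\sigma Z)$ has third derivative $O(\sigma^{-3})$ in every unit direction. Following Lindeberg, replace the $\xi_j$ with $j\notin\mathcal J$, one at a time, by centered Gaussians with the same covariance. By Taylor's theorem, the total cost in total variation is
$$O\Big((nr)^{3/2}\sum_{j\notin\mathcal J}\|U_j\|_F^3\Big)\leqslant M^{o(1)}\sqrt\eta.$$

**Step 2: their covariance barely depends on $\pi$.** The resulting Gaussian sum has covariance $\Sigma_\pi=\sum_{j\notin\mathcal J}K_{\pi(j)}\otimes U_j^TU_j$. Since $V^TV=NI_r$, the $K_i$ average to $I_r$. Thus the mean of $\Sigma_\pi$ is
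$$\Sigma_0=I_r\otimes\sum_{j\notin\mathcal J}U_j^TU_j.$$

For $j\neq j'$, sampling without replacement gives $\mathbb E\langle K_{\pi(j)}-I,K_{\pi(j')}-I\rangle\leqslant0$, whereas $\langle U_j^TU_j,U_{j'}^TU_{j'}\rangle\geqslant0$. Dropping the cross terms,
$$\mathbb E\|\Sigma_\pi-\Sigma_0\|_F^2\leqslant(4nr)^2\sum_{j\notin\mathcal J}\|U_j\|_F^4\leqslant(4nr)^2d\eta.$$

By Pinsker's inequality, the centered Gaussians with covariances $\sigma^2I+\Sigma_\pi$ and $\sigma^2I+\Sigma_0$ are within $O(\sigma^{-2}\|\Sigma_\pi-\Sigma_0\|_F)$ of each other. At a further cost of $M^{o(1)}\sqrt\eta$, the light sum therefore becomes $S_0\sim\mathcal N(0,\Sigma_0)$, independent of everything else.

**Step 3: the heavy segments.** Replace $(\pi(j))_{j\in\mathcal J}$ by independent uniform indices $i_j$. This costs at most $|\mathcal J|^2/M$.

Factor $U_j=B_jT_j$ with $B_j\in\mathrm{St}(w,k)$, so that $T_j^TT_j=U_j^TU_j$. The noise $Z$ has the same law as $Z_0+\sum_{j\in\mathcal J}Z_jT_j$. Here $Z_0\sim\mathcal N(0,\Sigma_0)$, the $Z_j$ are standard Gaussian $r\times k$ matrices, and all are independent. The view has now become
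$$\sum_{j\in\mathcal J}\big(V_{i_j}^Th_jB_j+\sigma Z_j\big)T_j+S_0+\sigma Z_0.$$

The bracketed terms are independent, and each is within $M^{-\kappa}$ of $\gamma$ by Proposition 7. Replacing them by samples from $\gamma$ costs at most $|\mathcal J|M^{-\kappa}$. The result is a centered Gaussian with covariance $(1+\sigma^2)\,I_r\otimes\sum_jU_j^TU_j$, so its law is exactly $\gamma$.

Adding the errors,
$$\mathrm{TV}\big(Y_R(U),\gamma\big)\leqslant M^{o(1)}\Big(\sqrt\eta+\frac1{\eta^2M}+\frac{M^{-\kappa}}\eta\Big)=M^{-\kappa/4+o(1)}.$$
None of the estimates depends on $U$ or $R$. ∎
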